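# The Cost of Selecting Forecasts in Stages

Claude

*Autonomous unpublished manuscript*

We study the selection of one of $K$ forecasts by a tree of randomized rules, each of which sees only the past errors actually made by its own inputs. Errors lie in $[0,1]$ and there are $n$ periods. If the tree has a fixed number of layers of growing width and $\ln K=o(n)$, the optimal regrets of the layers add, leading constant included. This holds whatever rules are used, even for independent, stationary errors. Against an adaptive opponent, we determine the optimal regret of every binary tree to within a constant factor. For $n\ge(\ln K)^2$, the best binary tree of depth at most $d\le K$ has regret of order $\sqrt n\,\ln K/\sqrt{\ln(2d/\ln K)}$. Independent, stationary errors force the same order when $d\ge(\ln K)^{1+\epsilon}$ for a fixed $\epsilon>0$.

*Subject classification:* Forecasting: combining forecasts.

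---

This paper is about what is lost when a choice among many forecasts is broken into smaller choices. Foster and Vohra (1993) gave a randomized rule, the Mixing Method (MM), whose expected total error over $n$ periods is within $O(\sqrt n)$ of that of the better of two forecasters. For more forecasters they suggested feeding the output of one copy of MM into another. They observed that the result depends on how the forecasters are bracketed, and they left aside the question of which bracketing is best. We ask how good such a scheme can be made if both the bracketing and the rules may be changed.

The benchmark is a single rule that watches all $K$ forecasters, a problem that goes back to Hannan (1957). Its excess total error, or regret, can be held to $\sqrt{(n/2)\ln K}$, and this is asymptotically optimal (Cesa-Bianchi et al. 1997). For a scheme with several stages, the usual analysis adds up the regrets of the stages, as in the two-layer hierarchy of Hutter and Poland (2005). For a knockout tournament this gives order $\sqrt n\ln K$. One might expect the sum to be pessimistic, since it supposes that every stage meets its worst case at once.

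The closest earlier work concerns rules that favor one of two forecasters (Even-Dar et al. 2008, Kapralov and Panigrahy 2011, and Sani, Neu and Lazaric 2014). Koolen (2013) found the exact trade-off between the two regrets, and applied it recursively, in an unbalanced way, to obtain order $\sqrt{n\ln K}$. For trees, these results give upper bounds. Guo, Wang and Zhu (2022) have a lower bound linear in the number of layers of a hierarchy of bandit algorithms, but it requires some rules in each layer to be deliberately bad. Errors also accumulate in tournaments of imprecise comparisons (Ajtai et al. 2016), where the imprecision is an assumption of the model.

We show that regrets accumulate for *every* choice of rules, and we know of no earlier bound of this kind. The cause is randomization itself. An average of many forecasts is less noisy than its constituents, but a selection among them is not, so each stage faces the full noise again. Randomizing and averaging are interchangeable in the standard analysis of a single rule. In a tree, their regrets can differ by a factor of order $\sqrt{\ln K}$.

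Section 1 sets out the model. Section 2 treats independent, stationary errors. Section 3 finds the regret of each binary tree, and Section 4 finds the best tree of a given depth. All proofs are in the Appendix.

## 1. A DEFINITION OF STAGED SELECTION

A *bracket* $\mathcal B$ is a rooted tree whose leaves are $K\ge2$ forecasters $A_1,\dots,A_K$, each appearing once. Every other node is a *selector* and has at least two children. In each period a selector chooses one child and repeats that child's forecast, and so makes that child's error. The root is called $C$. Errors lie in $[0,1]$, and $T(v,n)$ is the average error of node $v$ over $n$ periods. The *depth* is the largest number of edges between the root and a leaf. The bracket is *binary* if every selector has two children.

A selector's probabilities may be any function of its children's past errors and its own past choices. Given these probabilities, the draws are made independently. A rule that keeps private random numbers from period to period can be put in this form by conditioning on its past choices (Kuhn 1953). Different selectors may use different rules, designed with knowledge of $n$ and of the whole bracket.

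**Example 1.** In the *ladder*, $A_1$ is combined with $A_2$, the result with $A_3$, and so on. With MM at each node this is the scheme of Foster and Vohra. Its depth is $K-1$.

**Example 2.** In the *knockout*, $K=2^d$ and the bracket is the complete binary tree of depth $d$.

The *regret* is
$$n\max_k E\,[T(C,n)-T(A_k,n)].$$
Any $\epsilon_n$ satisfying $T(C,n)\le\min_kT(A_k,n)+\epsilon_n$, as in Foster and Vohra's definition of better, has mean at least the regret divided by $n$.

Nature knows the rules, and is of one of two kinds.

- A *stationary* nature fixes numbers $\mu_1,\dots,\mu_K$. The error of $A_k$ is 1 with probability $\mu_k$ and 0 otherwise, independently across periods and forecasters.
- An *adaptive* nature chooses each period's errors, possibly at random, knowing all earlier errors and choices but not the current draws.

Let $V_{\rm st}(\mathcal B,n)$ and $V_{\rm ad}(\mathcal B,n)$ be the infimum over rules of the supremum of the regret over natures of the given kind. Clearly $V_{\rm st}\le V_{\rm ad}$. The value for a nature that fixes arbitrary error sequences in advance lies between them.

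## 2. THE ADDITION OF REGRETS

We first need a way to count the stages in an arbitrary bracket. Every node has the empty *profile*. For integers $M_1,\dots,M_j\ge2$, a node has profile $(M_1,\dots,M_j)$ if it has $M_j$ descendants, none below another, each with profile $(M_1,\dots,M_{j-1})$. A node may have many profiles.

**Theorem 1.** *Suppose the root of $\mathcal B$ has profile $(M_1,\dots,M_j)$, $j\ge1$. Let $1/2\le\theta<1$, and put*
$$S=\sum_{l=1}^j\sqrt{\frac{\ln M_l}{2n}},\qquad \delta_l=M_l^{-(1-\theta)^2}.$$
*If $0<\Delta\le\theta(1-\Delta^2)S$, then*
$$V_{\rm st}(\mathcal B,n)\ge n\Delta\Big(1-\delta_j-2\sum_{l<j}\delta_l\Big).$$

Nature hides a good forecaster among $M_1-1$ slightly worse ones. The selectors above them fail to find it. More importantly, the whole sequence of errors that they pass upward is distributed almost exactly like that of a single one of the worse forecasters. That sequence can therefore be hidden among $M_2-1$ that are worse still, and so on. At the root, the gap may be far larger than any that would escape a rule watching the leaves directly.

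For wide layers the bound is sharp.

**Corollary.** *Let $\mathcal B$ have a fixed number $j$ of layers, with $M_l$ children for each selector in layer $l$, so that $K=M_1\cdots M_j$. If $\min_lM_l\to\infty$ and $\ln K=o(n)$, then both $V_{\rm st}$ and $V_{\rm ad}$ equal*
$$(1+o(1))\sum_{l=1}^j\sqrt{(n/2)\ln M_l}.$$

Thus $j$ equal layers multiply the optimal regret by $\sqrt j$.

There is no such cost for averaging. Suppose the error is a convex function of the forecast and nodes may take weighted averages of their children's forecasts. The next statement is the familiar fact that Bayesian mixtures can be formed in stages, applied to a standard multiplicative update (Cesa-Bianchi et al. 1997). We include it only for comparison.

**Proposition.** *With convex errors in $[0,1]$, every bracket has averaging rules, each using only the past errors of its node's children, whose regret is at most $\sqrt{(n/2)\ln K}$.*

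## 3. THE REGRET OF A BRACKET

We now take $\mathcal B$ to be binary. A *weighting* assigns to the two edges below each selector positive numbers that sum to one. Define
$$\phi(\pi)=\min\Big\{\ln\frac1\pi,\ \sqrt{\ln\frac1\pi}\Big\},\qquad
\rho(\mathcal B)=\inf_{\text{weightings}}\ \max_k\sum_{e\text{ between }C\text{ and }A_k}\phi(\pi_e).$$
This number can be computed from the leaves upward. It is 0 at a leaf, and at a node with children $u,u'$ it is $\inf_\pi\max\{\rho(u)+\phi(\pi),\ \rho(u')+\phi(1-\pi)\}$.

**Theorem 2.** *For every binary bracket and every $n\ge1$,*
$$\tfrac1{100}\min\{n,\rho(\mathcal B)\sqrt n\}\le V_{\rm ad}(\mathcal B,n)\le11\min\{n,\rho(\mathcal B)\sqrt n\}.$$

For the knockout, $\rho=\ln K$. Equal weights give this value, and following the lighter edge at each node shows that no weighting gives less. So when nature is adaptive and $n\ge(\ln K)^2$, adding up the guarantees of MM gives the right order, and no other rules can improve on it.

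For the ladder, give weight $1/K$ to each entering forecaster. This yields $\rho\le1+\sqrt{\ln K}$. Foster and Vohra's bracketing can therefore match a single rule to within a constant factor, given suitable selectors.

The selectors we use are a variant of the asymmetric rules cited in the introduction. Call one child the *incumbent*, with errors $a_i$, and the other the *challenger*, with errors $b_i$. Given $w>0$ and $0<\eta\le1/4$, put
$$W_i=w\exp\Big(\eta\sum_{t\le i}(a_t-b_t)-2\eta^2i\Big).$$
The *handicap rule* chooses the challenger in period $i$ with probability $W_{i-1}/(1+W_{i-1})$. The handicap $2\eta^2i$ offsets the noise of the selector's own draws.

## 4. THE COST OF A SHALLOW BRACKET

A forecast in the ladder may pass through $K-1$ selectors in succession. The last theorem says what it costs to shorten this chain.

**Theorem 3.** *Let $d$ be an integer with $\log_2K\le d\le K$, and put $y=\ln(2d/\ln K)$.*

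*i. Every binary bracket with $K$ leaves and depth at most $d$ has*
$$V_{\rm ad}\ge\frac1{200}\min\Big\{n,\frac{\sqrt n\ln K}{\sqrt y}\Big\}.$$

*ii. Every such bracket has*
$$V_{\rm st}\ge\frac1{250}\min\Big\{n,\frac{\sqrt n\ln K}{\sqrt{\ln 2d}}\Big\}.$$

*iii. Some such bracket has rules for which, against every adaptive nature,*
$$nE\Big[T(C,n)-\min_kT(A_k,n)\Big]\le\frac{76\sqrt n\ln K}{\sqrt y}.$$

In part iii the minimum is inside the expectation, which is stronger than a bound on the regret.

If $d\ge(\ln K)^{1+\epsilon}$, then $y\ge\frac{\epsilon}{1+\epsilon}\ln 2d$. In that range, stationary errors are as hard as any, up to a factor depending only on $\epsilon$. Part ii also shows that, for $n\ge(\ln K)^2$, regret $O(\sqrt{n\ln K})$ requires depth at least a positive power of $K$. By part iii, any fixed positive power suffices.

One gap remains. For the knockout with $n\ge(\ln K)^2$, we place $V_{\rm st}$ only between the orders $\sqrt n\ln K/\sqrt{\ln\ln K}$ and $\sqrt n\ln K$. We also make no claim about networks in which a forecast enters more than once, or in which selectors receive information other than their children's errors.

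## APPENDIX

We begin with two lemmas. Write $\mathrm{kl}(p,q)$ for the relative entropy between Bernoulli laws with means $p$ and $q$. Write $Q_\nu$ for the law of $n$ independent Bernoulli variables with mean $\nu$. Distance between laws means total variation distance. We use the following standard facts.

- Hoeffding's lemma: if $X$ lies in an interval of length $b$, then $Ee^{sX}\le\exp(sEX+s^2b^2/8)$.
- The inequality of von Bahr and Esseen (1965): for independent $X_h$ with mean zero and $1\le r\le2$, $E|\sum X_h|^r\le2\sum E|X_h|^r$.
- The bounds $2(p-q)^2\le\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ and $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$.

The first lemma is a version of the usual likelihood ratio calculation for one signal hidden among many (see Ingster and Suslina 2003).

**Lemma 1.** *Let $M\ge2$, $1/2\le\theta<1$ and $0<\Delta<1$. Let $\nu'<\nu$ lie in $[(1-\Delta)/2,(1+\Delta)/2]$, with*
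$$\nu-\nu'\le\theta(1-\Delta^2)\sqrt{\ln M/(2n)}.$$
*Let $I$ be uniform on $\{1,\dots,M\}$. Given $I$, let $Y_1,\dots,Y_M$ be independent, with $Y_I\sim Q_{\nu'}$ and the others distributed as $Q_\nu$. Put $\delta=M^{-(1-\theta)^2}$. Then:*

*i. any guess of $I$ based on $Y=(Y_1,\dots,Y_M)$ and independent randomness is right with probability at most $\delta$;*

*ii. the law of $Y$ is within $2\delta$ of $Q_\nu^M$.*

**Proof.** Put $\varepsilon=\nu-\nu'$, $\sigma^2=(1-\Delta^2)/4$ and $L=dQ_{\nu'}/dQ_\nu$. Under $Q_{\nu'}$, $\ln L$ is a sum of $n$ independent terms. Each has mean
$$\int_{\nu'}^{\nu}\frac{x-\nu'}{x(1-x)}\,dx\le\frac{\varepsilon^2}{2\sigma^2}\le\frac{\varepsilon^2}{8\sigma^4}$$
and lies in an interval of length $\int_{\nu'}^\nu dx/(x(1-x))\le\varepsilon/\sigma^2$. By hypothesis, $n\varepsilon^2/(8\sigma^4)\le\theta^2\ln M$. With $r=1/\theta$, Hoeffding's lemma gives
$$E_{Q_\nu}L^r=E_{Q_{\nu'}}L^{r-1}\le\exp\big(r(r-1)\theta^2\ln M\big)=M^{1-\theta}.$$

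Take all further expectations under $Q_\nu^M$, and let $L_h=L(Y_h)$. A guess is right with probability at most
$$\frac1ME\max_hL_h\le\frac1M(M\,EL_1^r)^{1/r}\le M^{\theta(2-\theta)-1}=\delta.$$
Since $E|L_1-1|^r\le EL_1^r+1\le2EL_1^r$, the distance in part ii is
$$\frac1{2M}E\Big|\sum_h(L_h-1)\Big|\le\frac1{2M}(4M\,EL_1^r)^{1/r}\le2\delta.\qquad\blacksquare$$

**Lemma 2.** *Let $c_i$ be the errors of the handicap rule, and put*
$$U_i=\frac{1+W_i}{1+w}\exp\Big(\eta\sum_{t\le i}(c_t-a_t)\Big).$$
*Then $U_0=1$. For any past and any $a_i,b_i$, the mean of $U_i/U_{i-1}$ over the rule's current draw is at most 1. Moreover,*
$$\eta\sum_{i\le n}(c_i-a_i)\le\ln U_n+w,\qquad
\eta\sum_{i\le n}(c_i-b_i)\le\ln U_n+w+\ln\frac1w+2\eta^2n.\tag{1}$$

**Proof.** Let $q=W_{i-1}/(1+W_{i-1})$ and $z=\eta(a_i-b_i)$, so $|z|\le\eta\le1/4$. The mean in question is
$$(1-q+qe^{-z})(1-q+qe^{z-2\eta^2})\le\exp\big(q(e^{-z}+e^{z-2z^2}-2)\big).$$
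We have $e^x\le1+x+0.6x^2$ for $x\le1/2$, and $|z-2z^2|\le1.5|z|$. Hence
$$e^{-z}+e^{z-2z^2}-2\le(0.6-2+1.35)z^2\le0.$$
The inequalities (1) follow from $1+W_n\ge1$, $1+W_n\ge W_n$ and $\ln(1+w)\le w$. ∎

**Theorem 1.** *If the root has profile $(M_1,\dots,M_j)$, $1/2\le\theta<1$ and $0<\Delta\le\theta(1-\Delta^2)S$, then $V_{\rm st}\ge n\Delta(1-\delta_j-2\sum_{l<j}\delta_l)$.*

**Proof.** Fix the rules, and let each selector make its draws from its own sequence of uniform random numbers. Put
$$\nu_0=\frac{1-\Delta}2,\qquad\nu_l=\nu_{l-1}+\frac\Delta S\sqrt{\frac{\ln M_l}{2n}}.$$
Then $\nu_j=\nu_0+\Delta$, and Lemma 1 applies to $\nu_{l-1},\nu_l$ with $M=M_l$.

We use the following observation.

(∗) If the leaves under a node have independent error sequences with law $Q_\nu$, then the node's error sequence has law $Q_\nu$.

This holds because the leaf that the node follows in a period is determined by past errors and by the random numbers, and the current errors are independent of both.

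For a node $v$ with profile $(M_1,\dots,M_l)$, define a random assignment of means to its leaves, of *level* $l$, as follows. If $l=0$, every leaf gets $\nu_0$. Otherwise, fix descendants $v_1,\dots,v_{M_l}$ that witness the profile, and choose an index $I$ uniformly. Give $v_I$ an assignment of level $l-1$, and give every other leaf under $v$ the mean $\nu_l$.

We claim that the law of the error sequence of $v$, averaged over the assignment, is within $t_l=2(\delta_1+\dots+\delta_l)$ of $Q_{\nu_l}$. For $l=0$, where $t_0=0$, this is (∗).

For $l\ge1$, let $Y_h$ be the error sequence of $v_h$. Let $Z$ consist of the leaf errors and random numbers in the subtree of $v$ that lie outside the subtrees of the $v_h$. Then $Z$ is independent of $(I,Y)$. Because selectors see only their children's errors, the error sequence of $v$ is a function of $(Y,Z)$, and this function does not depend on $I$.

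Given $I$, the $Y_h$ are independent. Those with $h\ne I$ have law $Q_{\nu_l}$ by (∗), and the law of $Y_I$ is within $t_{l-1}$ of $Q_{\nu_{l-1}}$ by induction. Hence
$$\text{the law of }(I,Y)\text{ is within }t_{l-1}\text{ of the law in Lemma 1.}\tag{2}$$
By part ii of that lemma, the law of $Y$ is within $t_l$ of $Q_{\nu_l}^{M_l}$. If $Y$ had exactly this product law, then (∗), with the $v_h$ regarded as leaves, would give $v$ the law $Q_{\nu_l}$. Applying a function does not increase distance, so the claim follows.

Now take $v=C$ and $l=j$. Let $F_i=h$ if the forecast used by $C$ in period $i$ passes through $v_h$, and let $F_i=0$ if it passes through none of them. This is a function of $(Y,Z)$. By (2) and part i of Lemma 1,
$$\Pr(F_i=I)\le\delta_j+t_{j-1}.$$
When $F_i\ne I$, the root follows a leaf with mean $\nu_0+\Delta$. In every assignment the smallest mean is $\nu_0$. So the regret, averaged over assignments, is at least $n\Delta(1-\delta_j-t_{j-1})$, and some assignment achieves this. ∎

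**Proof of the Corollary.** Number the layers from the bottom. The root has profile $(M_1,\dots,M_j)$, and $S\to0$. Apply Theorem 1 with fixed $\theta$ and $\Delta=\theta(1-S^2)S$. Every $\delta_l$ tends to zero. Letting $\theta\to1$ afterward gives the lower bound.

For the upper bound, let each selector use exponential weights. With $M$ children and any errors in $[0,1]$, its probability-weighted total error exceeds the total of each child by at most $\sqrt{(n/2)\ln M}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Take expectations and add along the path to each leaf. ∎

**Proof of the Proposition.** Let $\eta=\sqrt{8\ln K/n}$ and $\beta=1-e^{-\eta}$. Suppose node $v$ has $K_v$ leaves and errors $e_i(v)$, and put
$$Z_i(v)=K_v\prod_{t\le i}(1-\beta e_t(v)).$$
In period $i$, let $v$ weight each child $u$ in proportion to $Z_{i-1}(u)$. Convexity and induction on $i$ give $Z_i(v)\ge\sum_uZ_i(u)$. Hence $Z_n(C)\ge Z_n(A_k)$ for every $k$.

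For $x\in[0,1]$, convexity and Hoeffding's lemma give $e^{-\eta x}\le1-\beta x\le e^{-\eta x+\eta^2/8}$. Therefore
$$n[T(C,n)-T(A_k,n)]\le\frac{\ln K}{\eta}+\frac{\eta n}8=\sqrt{(n/2)\ln K}.\qquad\blacksquare$$

**Theorem 2.** *For every binary bracket, $\frac1{100}\min\{n,\rho\sqrt n\}\le V_{\rm ad}\le11\min\{n,\rho\sqrt n\}$.*

**Proof.** *The upper bound.* Fix a weighting. At each selector let $\pi\le1/2$ be the smaller weight, call the corresponding child the challenger, and put $x=\ln(1/\pi)\ge\ln2$. Note that $\phi(1-\pi)\ge\pi$ and $\phi(\pi)\ge\sqrt{x\ln2}$.

If $x>n$, always choose the incumbent. The excess total error is then 0 over the incumbent and at most $n\le\sqrt{nx}$ over the challenger.

Otherwise use the handicap rule with $w=\pi$ and $\eta=\frac14\sqrt{x/n}$. By Lemma 2 and Jensen's inequality, $E\ln U_n\le0$. By (1), the expected excess is at most $4\pi\sqrt{n/x}$ over the incumbent. Since $\pi\le x$, it is at most $8.5\sqrt{nx}$ over the challenger.

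In all cases the expected excess across an edge $e$ is at most $11\phi(\pi_e)\sqrt n$. Add along paths and take the infimum over weightings. The bound $V_{\rm ad}\le n$ is trivial.

*The lower bound.* Fix the rules, and let $R$ be the supremum of their regret over adaptive natures. We may assume $R<n/64$. We construct a weighting under which every path has $\sum\phi(\pi_e)\le100R/\sqrt n$.

*Step 1. A family of strategies for nature.* Give each edge a *tilt* in $[0,1/8]$, to be chosen later. For each node $v$ we define a strategy $N(v)$ that depends only on the tilts of the path from $C$ to $v$. Call the siblings of the nodes on this path *side nodes*.

At the start of period $i$, nature computes *targets* down the path, beginning with $m_i(C)=1/2$. Suppose a path node $s$ has child $u$ on the path and child $u'$ off it. Let $\gamma$ be the tilt of the edge to $u$, and let $q_i$ be the probability that $s$ is about to choose $u'$. Let $J_i(s)$ be 1 if $m_i(s)\ge3/8$ and 0 otherwise. Set
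$$m_i(u)=m_i(s)-\gamma J_i(s)q_i,\qquad m_i(u')=m_i(s)+\gamma J_i(s)(1-q_i).\tag{3}$$
Targets on the path lie in $[1/4,1/2]$, and those of side nodes lie in $[1/4,5/8]$. Also,
$$(1-q_i)m_i(u)+q_im_i(u')=m_i(s).\tag{4}$$

The subtrees of $v$ and of the side nodes partition the leaves. Nature gives the leaves independent Bernoulli errors, each with mean equal to the target of its subtree. Given the past, $v$ and the side nodes then have independent Bernoulli errors whose means are their targets. By (4), the error of each node on the path also has its target as conditional mean.

Let $H(v)$ be the record, over all periods, of the errors of the path nodes and side nodes, and of the choices of the selectors strictly above $v$. The targets in period $i$, and the probabilities used by those selectors, are functions of the earlier part of this record.

If $u$ is any descendant of $v$, then under $N(u)$ the errors of $v$ and of its side nodes are still conditionally independent Bernoulli variables with the same targets, by (4). Consequently,
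$$H(v)\text{ has the same law under }N(u)\text{ as under }N(v),\text{ whatever the tilts below }v.\tag{5}$$

Put $G(v)=\sum_iE[1/2-m_i(v)]$, computed under $N(v)$. Under this strategy the root has expected total error $n/2$, and each leaf in the subtree of $v$ has $n/2-G(v)$. So, for all choices of tilts,
$$0\le G(v)\le R<n/64.\tag{6}$$
Let $\tau$ be an independent, uniformly chosen period. By (6) and Markov's inequality, $\Pr(J_\tau(v)=1)\ge7/8$.

*Step 2. One selector.* Suppose the tilts above a selector $v$ are fixed, and let $u,u'$ be its children. Let $P_{u,\gamma}$ be the law of $(\tau,H(u))$ under $N(u)$ when the edge to $u$ has tilt $\gamma$. Put
$$\alpha(u,\gamma)=P_{u,\gamma}\big(v\text{ does not choose }u\text{ in period }\tau\ \big|\ J_\tau(v)=1\big).$$
Define $P_{u',\gamma'}$ and $\alpha(u',\gamma')$ in the same way. By (3) and (5),
$$G(u)-G(v)\ge\tfrac78\,n\gamma\,\alpha(u,\gamma),\tag{7}$$
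and likewise for $u'$.

The records $H(u)$ and $H(u')$ consist of the same variables. After any given past, $P_{u,\gamma}$ and $P_{u',\gamma'}$ differ only in the means of the errors of $u$ and $u'$. By (3), the two differences are at most $(\gamma+\gamma')q_i$ and $(\gamma+\gamma')(1-q_i)$. All means lie in $[1/4,5/8]$. The chain rule therefore bounds the relative entropy of $P_{u,\gamma}$ with respect to $P_{u',\gamma'}$ by $\frac{16}3n(\gamma+\gamma')^2$.

By (5), the event $J_\tau(v)=1$ has the same probability under both laws, and this probability is at least $7/8$. Conditioning on it multiplies the relative entropy by at most $8/7$. Now retain only whether $v$ chooses $u$ in period $\tau$, which cannot increase relative entropy. For $\gamma'\le\gamma$ we obtain
$$\mathrm{kl}\big(1-\alpha(u,\gamma),\ \alpha(u',\gamma')\big)\le25n\gamma^2.\tag{8}$$

*Step 3. The tilts and the weights.* Let $\gamma_0=1/(10\sqrt n)$, and name the children so that $\alpha':=\alpha(u',\gamma_0)\le\alpha(u,\gamma_0)$. By (8),
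$$2\big(1-\alpha(u,\gamma_0)-\alpha'\big)^2\le1/4,$$
so $\alpha(u,\gamma_0)\ge1/4$. Give the edge to $u$ the weight $\pi=\min\{\alpha',1/2\}$, and the edge to $u'$ the weight $1-\pi$. Put $x=\ln(1/\pi)$, allowing $x=\infty$ for the moment.

Give the edge to $u'$ the tilt $\gamma_0$. Since $\phi(1-\pi)\le2\pi\le2\alpha'$, (7) gives
$$G(u')-G(v)\ge\tfrac7{160}\phi(1-\pi)\sqrt n.$$

If $x\le4$, give the edge to $u$ the tilt $\gamma_0$ as well. Then $\phi(\pi)\le2$, and
$$G(u)-G(v)\ge\tfrac7{320}\sqrt n\ge\tfrac7{640}\phi(\pi)\sqrt n.$$

If $x>4$, then $\alpha'=e^{-x}$. Give the edge to $u$ the tilt $\gamma=\gamma_0\sqrt{\min\{x,n\}}$, which lies in $[\gamma_0,1/10]$. For finite $x$, (8) gives
$$(1-\alpha(u,\gamma))\,x-\ln2\le x/4,$$
so $\alpha(u,\gamma)\ge1/2$. For $x=\infty$, (8) forces $\alpha(u,\gamma)=1$. By (7),
$$G(u)-G(v)\ge\tfrac7{160}\sqrt{n\min\{x,n\}}.$$
In view of (6), this is possible only if $x<n$. Hence $\pi>0$, and $G(u)-G(v)\ge\frac7{160}\phi(\pi)\sqrt n$.

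Carry out this step at every selector, from the root downward. The result is a weighting, and a set of tilts, for which $G$ increases by at least $\phi(\pi_e)\sqrt n/100$ across every edge $e$. Since $G(C)=0$, some leaf has $G\ge\rho\sqrt n/100$. By (6), $R\ge\rho\sqrt n/100$. ∎

**Theorem 3.** *Let $\log_2K\le d\le K$ and $y=\ln(2d/\ln K)$. Every binary bracket with $K$ leaves and depth at most $d$ has (i) $V_{\rm ad}\ge\frac1{200}\min\{n,\sqrt{n/y}\,\ln K\}$ and (ii) $V_{\rm st}\ge\frac1{250}\min\{n,\sqrt{n/\ln2d}\,\ln K\}$. (iii) For some such bracket and rules, $nE[T(C,n)-\min_kT(A_k,n)]\le76\sqrt{n/y}\,\ln K$ against every adaptive nature.*

**Proof.** The limits on $d$ imply $1<y\le3\ln K$.

*Part i.* Take any weighting, and put $\pi'_e=\max\{\pi_e,e^{-y}\}$. The two new weights below a selector sum to at most $1+e^{-y}$. Hence the sum, over the $K$ leaves, of the product of the $\pi'_e$ on the path to the leaf is at most
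$$(1+e^{-y})^d\le\exp(de^{-y})=\sqrt K.$$
Some path therefore has product at most $K^{-1/2}$. On this path, writing $x_e=\ln(1/\pi_e)$, we have $\sum_e\min\{x_e,y\}\ge\frac12\ln K$.

Since $y>1$, we have $\min\{x,\sqrt x\}\ge\min\{x,y\}/\sqrt y$ for all $x\ge0$. Thus $\rho\ge\ln K/(2\sqrt y)$, and Theorem 2 applies.

*Part ii.* We first show that, for any integer $M\ge2$, a node $v$ with at least $(M(d+1))^j$ leaves has the profile $(M,\dots,M)$ of length $j$. For $j=1$, its leaves are the witnesses.

For $j>1$, put $s=(M(d+1))^{j-1}$, and call a node in the subtree of $v$ *large* if it has at least $s$ leaves. Suppose there are $M'$ large nodes with no large child. None of these is below another, and by induction each has the profile of length $j-1$.

Every large node lies on a path from $v$ to one of these $M'$ nodes. Such a path contains at most $d$ selectors, and they have at most $d+1$ children off the path. Every leaf under $v$ belongs to the subtree of a node that is not large but whose parent is. So $v$ has at most $M'(d+1)s$ leaves, and $M'\ge M$, as required.

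Now take $M=(4d)^4$, so that $M(d+1)\le(2d)^9$. Put $j=\lfloor\ln K/(9\ln2d)\rfloor$, which is at most $d$. We apply Theorem 1 with $\theta=1/2$ and $\Delta=\min\{1/2,3S/8\}$.

- If $j\ge1$, use the profile just found. Each $\delta_l$ equals $1/(4d)$, so the last factor in Theorem 1 is at least $1/2$. Also $S\ge j\sqrt{2\ln(2d)/n}$ and $j\ge\ln K/(18\ln2d)$.
- If $j=0$, use the profile $(K)$. The last factor is at least $1-2^{-1/4}>1/7$. Also $S=\sqrt{\ln K/(2n)}$ and $\ln K<9\ln2d$.

In both cases $S\ge\ln K/(13\sqrt{n\ln2d})$ and $V_{\rm st}\ge(n/7)\min\{1/2,3S/8\}$. This gives the stated bound.

*Part iii.* If $n<y$, any rules will do, because $n\le\sqrt{ny}\le3\sqrt{n/y}\,\ln K$. Assume $n\ge y$.

Let $\mathcal B(d,j)$ be a single leaf if $d=0$ or $j=0$. Otherwise let its root have incumbent $\mathcal B(d-1,j)$ and challenger $\mathcal B(d-1,j-1)$. This bracket has depth at most $d$ and $\sum_{h\le j}\binom dh$ leaves. Each of its paths contains at most $j$ edges leading to challengers.

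There is a $j\le15\ln K/y$ for which it has at least $K$ leaves.

- If $y<5$, take $j=\lceil\log_2K\rceil\le\min\{d,3\ln K\}$. There are at least $2^j$ leaves.
- If $y\ge5$, take $j=\lceil2\ln K/y\rceil\le5\ln K/y\le\ln K$. Then $\binom dj\ge(d/j)^j\ge(e^y/2)^j\ge e^{yj/2}\ge K$.

Remove surplus leaves one at a time, each time replacing the leaf's parent by the leaf's sibling. This increases neither the depth nor the number of challenger edges on any path.

Use the handicap rule at every selector, with $w=e^{-y}$ and $\eta=\frac14\sqrt{y/n}$. Let $\Pi_k$ be the product of the variables $U_n$ of Lemma 2 over the selectors above $A_k$. Within each period, reveal first the leaf errors and the draws off this path, and then the draws on the path from the bottom up. By Lemma 2, each successive factor $U_i/U_{i-1}$ has conditional mean at most 1. Hence $E\Pi_k\le1$.

Adding (1) along the path gives
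$$\eta n[T(C,n)-T(A_k,n)]\le\ln\Pi_k+dw+j(y+2\eta^2n)\le\ln\Pi_k+18\ln K,$$
since $dw=\frac12\ln K$ and $j(y+2\eta^2n)=\frac98jy\le17\ln K$. Finally, Jensen's inequality gives
$$E\max_k\ln\Pi_k\le\ln\sum_kE\Pi_k\le\ln K.$$
Therefore
$$nE\Big[T(C,n)-\min_kT(A_k,n)\Big]\le\frac{19\ln K}{\eta}=\frac{76\sqrt n\ln K}{\sqrt y}.\qquad\blacksquare$$
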